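# Isolated minimizers in set-valued optimization and Lipschitz quotients of subsets of Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem $\min_C F(x)$ is studied for a Lipschitz set-valued function $F$ from a separable Banach space $X$ to $L_p$, $1<p<\infty$. We ask for which $X$ every pair in the graph of $F$ can be an isolated minimizer. If $F$ is single-valued, $X$ must be isomorphic to a subspace of $L_p$. For set-valued $F$ the question leads to Lipschitz quotients of subsets of $L_p$. Our main result is that $L_q$, $1<q<2$, is a Lipschitz quotient of a closed subset of Hilbert space. Hence such a quotient need not be isomorphic to a Hilbert space, and need not have type 2. We also prove that every separable $r$-convex space is a Lipschitz quotient of a closed subset of $L_p$ for each $p>r$. Combined with a theorem of Mendel and Naor, these results characterize the separable superreflexive spaces. They also show that $L_q$ is a Lipschitz quotient of a subset of $L_p$ exactly when $1<q\le\max(p,2)$.

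*Key words:* Set-valued optimization, Isolated minimizers, Lipschitz quotients, Uniform convexity.

*Math. Subject Classification:* 49J53, 46B80, 46B85, 90C29.

## 1 Introduction

Our subject is the set-valued problem (svp)

$$\min{}_C\, F(x),\qquad x\in X_0. \tag{1}$$

Here $X_0$ is a nonempty open subset of a separable real Banach space $X$, and $C\ne Y$ is a closed convex cone in a real Banach space $Y$. The set-valued function (svf) $F:X_0\rightsquigarrow Y$ has nonempty values. We write $L_p$ for $L_p[0,1]$, and an *$L_p$-space* is a space $L_p(\mu)$ for an arbitrary measure $\mu$.

Crespi, Ginchev and Rocca [4] introduced the isolated minimizers (i-minimizers) of (1). They derived first order conditions for them under Lipschitz type assumptions, following the pattern of vector optimization. They also argued that directional derivatives apply more widely than single-valued objects such as the epiderivative of [7]. This suggests a basic question. Is the Lipschitz set-valued theory really wider than the single-valued one, or can it be reduced to it by a selection or a linearization?

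Isolated minimizers provide a precise test. If every point is an i-minimizer of a Lipschitz function $f:X_0\to L_p$, $1<p<\infty$, then differentiation embeds $X$ linearly into $L_p$. For a Lipschitz svf the corresponding global property says that $X$ is a Lipschitz quotient of a subset of $L_p$. We prove that this is a much weaker restriction.

* For $1<q<2$, the space $L_q$ is a Lipschitz quotient of a closed subset of $L_2$ (Theorem 5.3).
* A separable space having an equivalent norm with modulus of convexity of power type $r$ is a Lipschitz quotient of a closed subset of $L_p$ for every $p>r$ (Theorem 5.1).

Section 2 relates i-minimizers to Lipschitz quotients and gives necessary conditions. Section 3 reduces the construction of a quotient map to that of a map on a tree whose increments have bounded mean oscillation. Two such maps are built in Section 4. Section 5 contains the main results. In Section 6 we compare them with existing results and draw consequences for Dini derivatives.

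Lipschitz quotients of Banach spaces were studied by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1]. They showed that a Banach space which is a Lipschitz quotient of a whole Hilbert space is isomorphic to a Hilbert space. Their method, affine approximation, is not available on subsets. Mendel and Naor [12] took up quotients of subsets and proved that the power type of uniform convexity is inherited, using the Markov convexity of Lee, Naor and Peres [9]. To our knowledge it has remained open whether the conclusion of [1] holds for subsets of Hilbert space. Theorem 5.3 answers this negatively, and Theorem 5.1 reverses the theorem of [12] up to the endpoint.

Several of our tools are classical. Coordinates private to a branch come from the tree embeddings of Bourgain [3] and Matoušek [11], see also [9]. The telescoping estimate of Section 4 is Pisier's martingale argument [13]. Section 3 uses a stopping time of John–Nirenberg type [8] and the queueing recursion of Lindley [10].

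## 2 Isolated minimizers and Lipschitz quotients

Let $d(y,S)$ be the distance from $y$ to $S\subset Y$, and let $D(y,S)=d(y,S)-d(y,Y\setminus S)$ be the oriented distance. Put $C(a)=\{y\in Y\mid D(y,C)\le a\|y\|\}$. Following [4], a pair $(x^0,y^0)$ with $y^0\in F(x^0)$ is an *i-minimizer* of (1) if there are a neighbourhood $U$ of $x^0$ and constants $A>0$, $0<a<1$, such that $F(x^0)\cap(y^0-C(a))=\{y^0\}$ and

$$D(y-y^0,-C)\ge A\|x-x^0\|\qquad\text{for } x\in U\cap X_0,\ y\in F(x).$$

We call svp (1) *totally isolated* if every pair in the graph of $F$ is an i-minimizer.

The svf $F$ is *Lipschitz* if for some $L$ we have $d(y,F(x'))\le L\|x-x'\|$ whenever $x,x'\in X_0$ and $y\in F(x)$. A map $f$ from a set $G\subset Y$ onto $X$ is a *Lipschitz quotient map* if both $f$ and the svf $f^{-1}:X\rightsquigarrow Y$ are Lipschitz. This is equivalent to the definition in [1]. Thus $X$ is a Lipschitz quotient of a subset of $Y$ if and only if there is a Lipschitz svf $F:X\rightsquigarrow Y$ such that, for some $A>0$,

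$$\|y-y'\|\ge A\|x-x'\|\qquad\text{for all } y\in F(x),\ y'\in F(x'). \tag{2}$$

The cone $C$ is *well-based* if some nonzero $\xi\in Y^*$ satisfies $\langle\xi,c\rangle\ge\|c\|$ on $C$. The Lorentz cone in Hilbert space is an example with nonempty interior.

**Proposition 2.1** *Let $X$ be a Lipschitz quotient of a closed subset of $L_p$, and let $C\subset L_p$ be well-based. Then there is a Lipschitz svf $F:X\rightsquigarrow L_p$ with closed values for which svp (1) is totally isolated. One can take $U=X$ and the same constants $A$, $a$ for all pairs.*

**Proof** The hyperplane $\ker\xi$ is isomorphic to $L_p$. Hence there is a Lipschitz svf $F:X\rightsquigarrow\ker\xi$ with closed values which satisfies (2). For $z\in\ker\xi$ and $c\in C$ we have $\|c\|\le\langle\xi,z+c\rangle$, and so $\|z\|\le(1+\|\xi\|)\|z+c\|$. Consequently $D(z,\pm C)\ge\|z\|/(1+\|\xi\|)$ on $\ker\xi$. Both requirements in the definition of an i-minimizer follow. □

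For $2\le r<\infty$, a Banach space is *$r$-convex* if for some equivalent norm and some $\kappa>0$

$$\kappa\|a-b\|^r\le\|a\|^r+\|b\|^r-2\left\|\tfrac{a+b}2\right\|^r\qquad\text{for all } a,b. \tag{3}$$

This is equivalent to having an equivalent norm with modulus of convexity of power type $r$. A space is superreflexive if and only if it is $r$-convex for some $r$ [13]. The space $L_q$ is $r$-convex if and only if $1<q\le r$.

**Theorem 2.1 (Mendel, Naor [12])** *A Banach space which is a Lipschitz quotient of a subset of an $r$-convex Banach space is $r$-convex.*

This theorem is used only for the necessary conditions.

**Theorem 2.2 (Necessary Conditions)** *Let $Y$ be $r$-convex, let $F$ be Lipschitz with closed values, and let svp (1) be totally isolated. Then $X$ is $r$-convex. If $F$ is single-valued, then $X$ is isomorphic to a subspace of $Y$.*

**Proof** Let $E_k$ be the set of pairs $(x^0,y^0)$ in the graph such that $\|y-y^0\|\ge\|x-x^0\|/k$ whenever $y\in F(x)$ and $\|x-x^0\|<1/k$. These sets are relatively closed. They cover the graph, since $D(z,-C)\le\|z\|$. The graph is closed in $X_0\times Y$. By Baire's theorem, (2) therefore holds for all pairs of the graph near some pair $(x^0,y^0)$.

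Let $Y_{\mathcal U}$ be the ultrapower of $Y$ along a free ultrafilter on $\mathbb N$. It is $r$-convex. For $u\in X$ let $\tilde F(u)\subset Y_{\mathcal U}$ consist of the classes of the bounded sequences $n(y^n-y^0)$ with $y^n\in F(x^0+u/n)$ for large $n$. Then $\tilde F$ has nonempty values, is Lipschitz, and satisfies (2). So Theorem 2.1 applies.

A single-valued Lipschitz function from $X_0$ to the reflexive space $Y$ has a Gâteaux derivative $T$ at some point [2, Theorem 6.42]. Since this point is an i-minimizer, $\|Tu\|\ge A\|u\|$ for all $u$. □

## 3 Liftings with bounded mean oscillation

Let $B$ be the closed unit ball of $X$. A *word* is a finite sequence $\sigma=(u_1,\dots,u_t)$ in $B$, possibly empty. We write $|\sigma|=t$, $\sigma|s=(u_1,\dots,u_s)$ and $x(\sigma)=u_1+\dots+u_t$. The set of all words is denoted by $\mathcal W$.

An *interval* is a finite set $Q=(Q_-,Q_+]$ of consecutive integers, and $|Q|=Q_+-Q_-$ is its length. The intervals $(j2^k,(j+1)2^k]$ with $k\ge0$, $j\in\mathbb Z$ are *dyadic*, and they are *positive* when $j\ge0$. The dyadic parent of $I$ is denoted by $\hat I$. The symbol $\lesssim$ means inequality up to a constant independent of the words and intervals involved.

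Let $g$ map $\mathcal W$ into a Banach space. Along an infinite sequence $(u_s)_{s\ge1}$ in $B$ its increments are

$$\Delta_s=g(u_1,\dots,u_s)-g(u_1,\dots,u_{s-1})\quad(s\ge1),\qquad \Delta_s=0\quad(s\le0).$$

Let $\Delta_Q$ be their mean over $Q$. We call $g$ a *BMO map with constant $K$* if $\sum_{s\in Q}\|\Delta_s-\Delta_Q\|\le K|Q|$ for all sequences and all intervals $Q$.

The increments of a BMO map may be unbounded. The next lemma replaces such a map by one with bounded increments, which separates words of equal length equally well.

**Lemma 3.1** *Let $1\le p<\infty$, and let $g$ be a BMO map with constant $1$ into an $L_p$-space $Z$. For every $N$ there is a map $h$ from the words of length at most $2^N$ into an $L_p$-space such that $h(\emptyset)=0$ and*

$$\|h(\sigma|s)-h(\sigma|s-1)\|\le c,\qquad \|g(\sigma)-g(\tau)\|\le c\,(\|h(\sigma)-h(\tau)\|+1)\quad\text{if }|\sigma|=|\tau|.$$

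*The constant $c$ is absolute.*

**Proof** Words are continued arbitrarily to infinite sequences when necessary. If $Q$ and $Q'$ lie in an interval of length at most $m\min(|Q|,|Q'|)$, comparison with the mean over that interval gives

$$\|\Delta_Q-\Delta_{Q'}\|\le2m. \tag{4}$$

*Step 1. Marked intervals.* Consider the dyadic subintervals $I$ of $I_0=(0,2^N]$. Let $V_I$ be the mean of the increments over the preceding interval $(I_--|I|,I_-]$. We mark $I_0$ and proceed downwards. An interval $I$ is marked if $\|V_I-V_J\|>10$, where $J$ is the smallest marked interval strictly containing $I$. Both $V_I$ and the marking of $I$ depend only on $\sigma|I_-$.

Let $J$ be marked, and let $I$ run over the maximal marked intervals strictly inside $J$. By (4) we have $\|V_I-\Delta_I\|\le4$, and likewise for $J$. Hence $\|\Delta_I-\Delta_J\|>2$, and

$$2\sum|I|\le\sum_{s\in J}\|\Delta_s-\Delta_J\|\le|J|.$$

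Summing over generations, we get for every interval $Q$

$$\sum_{I\subset Q,\ I\text{ marked}}|I|\le2|Q|. \tag{5}$$

Put $I_\dagger=I_-+\frac52|I|$. We say that $I$ is *alive* at the step $s$ if $I_-<s\le I_\dagger$, and then its *age* is $s-I_-$. The number $I_\dagger$ is an odd multiple of $|I|/2$. Therefore distinct dyadic intervals satisfy $|I_\dagger-J_\dagger|\ge\frac12\min(|I|,|J|)$.

Fix $t$, and let $m(s)$, $s\le t$, count the marked intervals which are alive at $s$ but not at $t$. For an integer $n\ge1$ put $Q_n=(t-n,t]$. An interval counted at some $s\in Q_n$ has $t-n<I_\dagger<t$. So at most one such interval is longer than $2n$. The others lie in $(t-6n,t]$, and by (5) their total length is at most $12n$. Hence $\sum_{s\in Q_n}m(s)\le n+\frac52\cdot12n=31n$, and

$$\#\{s\in Q_n\mid m(s)\ge310\}\le n/10. \tag{6}$$

*Step 2. Definition of $h$.* A marked interval is *active* at $s$ if it is alive at $s$ and fewer than $310$ shorter marked intervals are alive at $s$. At most three intervals of one length are alive together. So at most $312$ intervals are active at any step.

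To a marked $I$ and $s\ge I_-$ we attach three objects. The *clock* $n_I(s)$ is the number of steps up to $s$ at which $I$ is active. The *target* is

$$b_I(s)=g(\sigma|s)-g(\sigma|I_-)-(s-I_-)V_I.$$

The *tracker* $y_I(s)\in Z$ starts from $y_I(I_-)=0$. If $I$ is active at $s$, it moves from $y_I(s-1)$ straight towards $b_I(s)$ by the distance $2c_0$, stopping at $b_I(s)$ if that point is nearer. Otherwise it does not move. The absolute constant $c_0$ comes from (8) below, whose proof does not involve the trackers.

Take the $\ell_p$-sum of copies of $\mathbb R\oplus_pZ$ indexed by the pairs (interval, word). For each $I$ with $I_-\le|\sigma|$ which is marked for $\sigma$, let the coordinate $(I,\sigma|I_-)$ of $h(\sigma)$ be $(n_I(|\sigma|),y_I(|\sigma|))$. All other coordinates are zero. One step changes $h$ by at most $312(1+2c_0)$.

Now let $\sigma\ne\tau$ have length $t$. Let $w<t$ be the length of their longest common initial part, and put $\delta=\|h(\sigma)-h(\tau)\|$. The marked intervals which are alive at $t$ and satisfy $I_-\le w$ are the same for both words, and $I_0$ is one of them. Let $J$ be a shortest one. We show that the tracker of $J$ is close to its target at the step $t$.

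*Step 3. Shorter intervals are young.* Let $\mathcal F$ be the family of intervals marked for $\sigma$, alive at $t$, and shorter than $J$. All its members have $I_->w$. Let $R$ be their greatest age at $t$, with $R=0$ if $\mathcal F$ is empty. Then $R<t-w\le t-J_-$. We claim that

$$R\le10\delta. \tag{7}$$

Suppose $R>0$, and let $I$ be the shortest member of $\mathcal F$ of age $R$. Any shorter $I'\in\mathcal F$ satisfies $I'_-\ge I_-+R/5$. This is clear if the age of $I'$ is below $R/2$. Otherwise $|I'|\ge R/5$, and $I_-<I'_-$ are distinct multiples of $|I'|$.

Thus no shorter member of $\mathcal F$ is alive during the first $\lceil R/5\rceil$ steps of the life of $I$. At these steps $I$ is active unless $m(s)\ge310$. By (6) with $n=R$ we obtain $n_I(t)\ge R/10$. Since $I_->w$, the coordinate $(I,\sigma|I_-)$ of $h(\tau)$ is zero. This proves (7).

*Step 4. The target of $J$ moves slowly.* We claim that, with an absolute constant $c_0$,

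$$\sum_{s\in Q_n}\|\Delta_s-V_J\|\le c_0(n+R+1)\qquad\text{for } 1\le n\le t-J_-. \tag{8}$$

It suffices to bound $\|\Delta_{Q_n}-V_J\|$ by an absolute constant for $R<n\le t-J_-$. Indeed, the BMO property then gives (8) for these $n$, and for $n\le R$ we have $Q_n\subset Q_{R+1}$.

Let $I$ be the dyadic interval containing $t-n+1$ with $n\le|I|<2n$. If $|I|\ge|J|$, then $|J|/2<n\le\frac52|J|$, and (4) gives the bound. Otherwise let $J'$ be the ancestor of $I$ of length $|J|$. The interval $I$ and its ancestors are alive at $t$ with age at least $n>R$. So those shorter than $J$ are unmarked. Hence $I$ and $J'$ have the same smallest marked interval containing them, and $\|V_I-V_{J'}\|\le20$. Finally, (4) bounds both $\|\Delta_{Q_n}-V_I\|$ and $\|V_{J'}-V_J\|$.

*Step 5. Conclusion.* No member of $\mathcal F$ is alive at a step $s\le t-R$. By (6), $J$ is therefore active at no fewer than $\frac9{10}n-R$ steps of $Q_n$, for $n\le t-J_-$. The lag $\ell(s)=\|b_J(s)-y_J(s)\|$ vanishes at $s=J_-$ and satisfies

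$$\ell(s)\le\max\{0,\ \ell(s-1)+\|\Delta_s-V_J\|-2c_0\mathbf 1_{\{J\text{ active at }s\}}\}.$$

Iterating back to the last step at which the lag vanishes, and using (8), we get

$$\ell(t)\le\max_{n\ge0}\left[c_0(n+R+1)-2c_0\left(\tfrac9{10}n-R\right)\right]=c_0(3R+1)\le c_0(30\delta+1).$$

The same estimate holds for $\tau$, with the same $J$. Since $J_-\le w$, the two targets differ by exactly $g(\sigma)-g(\tau)$, and the two trackers occupy the same coordinate of $h$. Hence $\|g(\sigma)-g(\tau)\|\le\delta+2c_0(30\delta+1)$. □

**Proposition 3.1** *Suppose that a BMO map $g$ from $\mathcal W$ into an $L_p$-space satisfies*

$$\|x(\sigma)-x(\tau)\|\lesssim\|g(\sigma)-g(\tau)\|+1\qquad\text{whenever }|\sigma|=|\tau|. \tag{9}$$

*Then $X$ is a Lipschitz quotient of a closed subset of $L_p$.*

**Proof** Normalize $g$, apply Lemma 3.1, and append the coordinate $|\sigma|$ to the resulting map. Call the new map $h_N$. There is $K$, independent of $N$, such that one step changes $h_N$ by at most $K$ and

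$$\|x(\sigma)-x(\tau)\|\le K(\|h_N(\sigma)-h_N(\tau)\|+1)$$

for all words of length at most $2^N$. For words of different lengths this follows by truncating the longer one, since the difference of the lengths is at most $\|h_N(\sigma)-h_N(\tau)\|$.

Fix a countable dense set in $X$. Let $\mathcal P$ consist of the finite sequences $\pi=(x_0,\dots,x_j)$ with $x_0=0$ and all other terms in that set. Put $e(\pi)=x_j$. Form a word $\sigma^N(\pi)$ by replacing each difference $x_i-x_{i-1}$ with $\lceil N\|x_i-x_{i-1}\|\rceil$ equal letters whose sum is $N(x_i-x_{i-1})$. Then $x(\sigma^N(\pi))=Ne(\pi)$, and the length of this word is $O(N)$.

The vectors $h_N(\sigma^N(\pi))/N$ are thus defined for large $N$ and bounded. They determine an element $y(\pi)$ of an ultraproduct of $L_p$-spaces, which is again an $L_p$-space [6]. We have

$$\|y(\pi,x')-y(\pi)\|\le K\|x'-e(\pi)\|,\qquad \|e(\pi)-e(\pi')\|\le K\|y(\pi)-y(\pi')\|,$$

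where $(\pi,x')$ is $\pi$ extended by one term.

Let $G$ be the closure of $y(\mathcal P)$. Its closed linear span is separable, so we may regard $G$ as a closed subset of $L_p$. The map $y(\pi)\mapsto e(\pi)$ extends to a $K$-Lipschitz map $f:G\to X$.

Take $y\in G$, $x'\in X$ and $\varepsilon>0$. Choose $\pi$ with $\|y(\pi)-y\|<\varepsilon$. Continue $\pi$ by points of the dense set converging to $x'$, with total length of the added steps at most $\|x'-e(\pi)\|+\varepsilon$. The corresponding points of $G$ converge to some $y'$ with $f(y')=x'$ and

$$\|y'-y\|\le K\|x'-f(y)\|+(K^2+K+1)\varepsilon.$$

Hence $f$ is onto and $f^{-1}$ is Lipschitz. □

## 4 Liftings under convexity type conditions

A metric $\rho$ on $B$ is called *$p$-admissible* if there is a bounded function $\Phi:B\to\mathbb R$ such that

$$\rho\left(a,\tfrac{a+b}2\right)^p\le\Phi(a)+\Phi(b)-2\Phi\left(\tfrac{a+b}2\right)\qquad\text{for all } a,b\in B. \tag{10}$$

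Such a metric is bounded. Given a sequence $(u_s)$ in $B$, put $u_s=0$ for $s\le0$, and let $v_I$ be its mean over $I$. Applying (10) to the two halves of each dyadic interval and telescoping, we get for every dyadic $P$

$$\sum_{I\subsetneq P}|I|\,\rho(v_I,v_{\hat I})^p\le2\Big(\sum_{s\in P}\Phi(u_s)-|P|\,\Phi(v_P)\Big)\lesssim|P|. \tag{11}$$

Here and below sums run over dyadic intervals.

Fix a nondecreasing $C^2$ function $\chi$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For positive dyadic $I$ define

$$\nu_I(t)=\chi\Big(\frac{t-I_+}{|I|}\Big),\qquad \mu_I(t)=\nu_I(t-|I|),\qquad \lambda_I=\mu_I-\mu_{\hat I}.$$

If $\mu_{\hat I}(t)>0$, then $\mu_I(t)=1$. So $0\le\lambda_I\le1$. Moreover, $\lambda_I(t)\ne0$ implies $|I|<t-I_+<5|I|$. For $s\ge1$ the sum $\sum_{I\ni s}\lambda_I(t)$ telescopes to $\mu_{\{s\}}(t)$, which is $1$ if $s\le t-2$ and $0$ otherwise. Hence

$$\Big\|x(\sigma)-\sum_I\lambda_I(t)\,|I|\,v_I\Big\|\le2,\qquad t=|\sigma|. \tag{12}$$

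Put $\psi_I(s)=|I|(\nu_I(s)-\nu_I(s-1))$. This function is nonnegative and supported in $I+|I|$. It satisfies

$$\sum_s\psi_I(s)=|I|,\qquad \psi_I\lesssim1,\qquad |\psi_I(s)-\psi_I(s')|\lesssim|s-s'|/|I|.$$

**Lemma 4.1** *Let $j\in\{0,1\}$, and let $(c_I)$ be a bounded family of vectors indexed by the positive dyadic intervals. Suppose that for every positive dyadic $P$*

$$\sum_s\Big\|\sum_{I\subset P}\psi_I(s-j|I|)\,c_I\Big\|^p\lesssim|P|. \tag{13}$$

*Then $\Delta_s=\sum_I\psi_I(s-j|I|)\,c_I$ satisfies $\sum_{s\in Q}\|\Delta_s-\Delta_Q\|\lesssim|Q|$ for all intervals $Q$.*

**Proof** Choose $k$ with $|Q|\le2^k<2|Q|$. For each length $|I|>2^k$ at most two terms are nonzero on $Q$, and each has oscillation $\lesssim|Q|/|I|$ there. So the sum of all these terms has bounded oscillation on $Q$. The remaining terms which are nonzero on $Q$ belong to subintervals of at most five dyadic intervals $P$ of length $2^k$. By (13) and Hölder's inequality, their sum has $\ell_1$-norm $\lesssim|Q|$ on $Q$. □

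Let $\sigma\ne\tau$ be words of length $t$ whose longest common initial part has length $w$. We denote by $\mathcal I(\sigma,\tau)$ the family of positive dyadic $I$ with $\lambda_I(t)\ne0$ and $I_+>w$. Only these intervals can contribute differently to the sums (12) for $\sigma$ and $\tau$. The family has at most four members of each length.

**Lemma 4.2** *Let $\rho$ be $p$-admissible. There is a BMO map $g_1$ from $\mathcal W$ into an $L_p$-space with the following property. For any two distinct words $\sigma,\tau$ of equal length there is $e\in B$ such that the means of both words satisfy*

$$\rho(v_I,e)\le\frac{3\,\|g_1(\sigma)-g_1(\tau)\|}{|I|}\qquad\text{for all } I\in\mathcal I(\sigma,\tau). \tag{14}$$

**Proof** Call a dyadic $J$ a *neighbour* of $I$ if $|I|\le|J|\le8|I|$ and $I_+-16|I|\le J_+\le I_+$. Let $\beta_I$ be the maximum of $\rho(v_I,v_J)$ over the neighbours $J$ of $I$. It depends only on $\sigma|I_+$. We first show that

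$$\sum_{I\subset P}|I|\,\beta_I^p\lesssim|P|. \tag{15}$$

Since $\rho$ is bounded, we may confine the sum to $|I|\le|P|/8$. Then $I$ and its neighbours lie in the union of $P$ and the three preceding dyadic intervals of length $|P|$. For dyadic $S$ contained in one of these four intervals, put $\alpha_S=\rho(v_S,v_{\hat S})$ if $|S|<|P|$, and $\alpha_S=\sup\rho$ if $|S|=|P|$. By (11), $\sum_S|S|\alpha_S^p\lesssim|P|$.

Pass from $I$ and from a neighbour $J$ to successive parents, until the two chains meet or reach the length $|P|$. This gives $\rho(v_I,v_J)\le\sum\alpha_S$, summed over those $S$ which contain exactly one of $I$ and $J$. Each such $S$ has length $2^j|I|$ for some $j\ge0$, and has an endpoint in $[I_+-24|I|,I_+]$. For fixed $j$, this relation joins each $I$ to at most $50$ intervals $S$, and each $S$ to at most $50$ intervals $I$. Minkowski's inequality now gives

$$\Big(\sum_I|I|\beta_I^p\Big)^{1/p}\lesssim\sum_{j\ge0}\Big(2^{-j}\sum_S|S|\alpha_S^p\Big)^{1/p}\lesssim|P|^{1/p},$$

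which is (15).

Let $\mathbf e_{I,\omega}$ be the unit vectors of the $\ell_p$-space indexed by the pairs (interval, word). For $t=|\sigma|$ define

$$g_1(\sigma)=\sum_{I\subset(0,t]}\nu_I(t)\,|I|\,\beta_I\,\mathbf e_{I,\,\sigma|I_+}.$$

Its increments have the form of Lemma 4.1 with $j=0$ and $c_I=\beta_I\mathbf e_{I,\sigma|I_+}$. These vectors have disjoint supports, so (15) implies (13). Thus $g_1$ is a BMO map.

Put $\delta=\|g_1(\sigma)-g_1(\tau)\|$. If $I_+>w$, the two words use different coordinates for $I$. Hence for both words

$$\beta_I\le\delta/|I|\qquad\text{whenever } I_+>w\text{ and } t-I_+\ge|I|. \tag{16}$$

Let $J^k$ be the dyadic interval of length $2^k$ with $2^k\le t-J^k_+<2^{k+1}$. Let $l$ be the first index with $J^l_+\le w$, and put $e=v_{J^l}$. This vector is the same for both words. Since $J^{k+1}$ is a neighbour of $J^k$, (16) gives $\rho(v_{J^j},e)\le2\delta\,2^{-j}$ for $j\le l$.

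Let $I\in\mathcal I(\sigma,\tau)$ have length $2^k$. From $2^k<t-I_+<t-J^l_+<2^{l+1}$ we get $k\le l$. Put $j=\min(k+3,l)$. Then $J^j_+\le I_+$, because $t-I_+<5\cdot2^k$ and $J^l_+\le w$. Also $J^j_+>t-16|I|$. So $J^j$ is a neighbour of $I$, and

$$\rho(v_I,e)\le\beta_I+2\delta\,2^{-j}\le3\delta/|I|.\qquad\square$$

Estimate (14) controls each term of (12) separately, but the number of terms is unbounded. In Hilbert space a second map records their sum.

**Lemma 4.3** *Let $M$ map $B$ into a Hilbert space $H$, and let $\rho(a,b)=\|Ma-Mb\|$ be a $2$-admissible metric. Then*

$$g_0(\sigma)=\sum_I\lambda_I(|\sigma|)\,|I|\,Mv_I$$

*is a BMO map.*

**Proof** Write $z_I=Mv_I$. Put $c_I=z_I$ if $|I|=1$, and $c_I=z_I-\frac12(z_{I'}+z_{I''})$ if $I$ has the halves $I'$, $I''$. Regrouping gives $g_0(\sigma)=\sum_I\mu_I(|\sigma|)|I|c_I$. So the increments of $g_0$ have the form of Lemma 4.1 with $j=1$. The $c_I$ are bounded, and (11) gives $\sum_{I\subset P}|I|\|c_I\|^2\lesssim|P|$. To verify (13) with $p=2$, we split $\psi_I(\cdot-|I|)=\mathbf 1_I+\varphi_I$.

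For the first part, telescoping along the ancestors of each point gives

$$\sum_{I\subset P}\mathbf 1_I\,c_I=\mathbf 1_P\,z_P+\frac12\sum_{I\subset P,\ |I|\ge2}(\mathbf 1_{I'}-\mathbf 1_{I''})(z_{I'}-z_{I''}).$$

The terms on the right are orthogonal in $\ell_2(\mathbb Z;H)$. By (11), the squared norm of their sum is $\lesssim|P|$.

For the second part, note that $\varphi_I$ is supported in $I^*=(I_-,I_-+3|I|]$. It has sum zero, $\ell_1$-norm $2|I|$, and total variation $\lesssim1$. If $|I|=2^i\le|J|=2^j$, it follows that $|\langle\varphi_I,\varphi_J\rangle|\le2^{i+1}\omega_{IJ}$, where $\omega_{IJ}$ is the variation of $\varphi_J$ on $I^*$. For fixed $i\le j$ the matrix $(\omega_{IJ})$ has bounded row and column sums. Indeed, the intervals $I^*$ overlap at most three times, and each of them meets a bounded number of the $J^*$.

Put $f_i=\sum\varphi_Ic_I$ and $\varepsilon_i^2=\sum|I|\|c_I\|^2$, both sums taken over $I\subset P$ with $|I|=2^i$. Schur's test gives

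$$|\langle f_i,f_j\rangle|\lesssim2^{-|i-j|/2}\varepsilon_i\varepsilon_j.$$

Therefore $\|\sum_if_i\|^2\lesssim\sum_i\varepsilon_i^2\lesssim|P|$. □

## 5 Sufficient conditions

Both sufficient conditions use the following elementary estimate. Since $\mathcal I(\sigma,\tau)$ has at most four members of each length, for fixed $\theta>0$ and all $\delta\ge0$ we have

$$\sum_{I\in\mathcal I(\sigma,\tau)}|I|\min\Big(1,\frac\delta{|I|}\Big)^{1+\theta}\le4\sum_{2^k\le\delta}2^k+4\delta\sum_{2^k>\delta}\Big(\frac\delta{2^k}\Big)^\theta\lesssim\delta. \tag{17}$$

Below $v_I$ and $\tilde v_I$ denote the means of two distinct words $\sigma$ and $\tau$ of the same length $t$.

**Theorem 5.1 (Sufficient Conditions, $p>r$)** *Let $X$ be separable and $r$-convex, and let $r<p<\infty$. Then $X$ is a Lipschitz quotient of a closed subset of $L_p$.*

**Proof** Renorm $X$ so that (3) holds. The metric $\rho(a,b)=\|a-b\|^{r/p}$ is then $p$-admissible, with $\Phi$ a multiple of $\|\cdot\|^r$. Take $g_1$ from Lemma 4.2 and put $\delta=\|g_1(\sigma)-g_1(\tau)\|$. By (14),

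$$\|v_I-\tilde v_I\|\lesssim\min(1,\delta/|I|)^{p/r}\qquad\text{for } I\in\mathcal I(\sigma,\tau).$$

Now (12) and (17) with $\theta=p/r-1$ give $\|x(\sigma)-x(\tau)\|\lesssim\delta+1$. Proposition 3.1 applies. □

For $p=r$ this argument fails, because (17) is false with $\theta=0$. In Hilbert space we recover a positive $\theta$ by letting $g_0$ account for the linear part of each term.

**Theorem 5.2 (Sufficient Conditions, Hilbert space)** *Let $X$ be separable. Suppose that there are a map $M$ from $B$ into a Hilbert space $H$ and constants $K,\theta>0$ such that:*

*(a) $\rho(a,b)=\|Ma-Mb\|$ is a $2$-admissible metric;*

*(b) for each $e\in B$ there is a linear operator $T_e:H\to X$ with $\|T_e\|\le K$ and*

$$\|a-e-T_e(Ma-Me)\|\le K\rho(a,e)^{1+\theta}\qquad\text{for all } a\in B.$$

*Then $X$ is a Lipschitz quotient of a closed subset of $L_2$.*

**Proof** By Lemmas 4.2 and 4.3, $g=(g_0,g_1)$ is a BMO map into a Hilbert space. Put $\delta=\|g(\sigma)-g(\tau)\|$, and take $e$ from Lemma 4.2. Apply (b) to $v_I$ and to $\tilde v_I$, and subtract. By (14) and the boundedness of $\rho$,

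$$\|v_I-\tilde v_I-T_e(Mv_I-M\tilde v_I)\|\lesssim\min(1,\delta/|I|)^{1+\theta}\qquad\text{for } I\in\mathcal I(\sigma,\tau).$$

The operator $T_e$ is the same for all these intervals. Multiply by $\lambda_I(t)|I|$ and sum. In view of (12) and (17),

$$\|x(\sigma)-x(\tau)-T_e(g_0(\sigma)-g_0(\tau))\|\lesssim\delta+1.$$

Since $\|T_e(g_0(\sigma)-g_0(\tau))\|\le K\delta$, condition (9) holds. Proposition 3.1 completes the proof. □

**Theorem 5.3** *For $1<q<2$, the space $L_q$ is a Lipschitz quotient of a closed subset of $L_2$.*

**Proof** We verify the conditions of Theorem 5.2 for the Mazur map $Ma=\operatorname{sgn}(a)|a|^{q/2}$. It sends the unit ball of $L_q$ bijectively onto that of $L_2$.

(a) Let $a,b$ be real numbers with $m=\max(|a|,|b|)>0$. Then

$$|Ma-Mb|\le2m^{q/2-1}|a-b|.$$

For equal signs this follows from $1-s^{q/2}\le1-s$ on $[0,1]$, and for opposite signs from $|a-b|\ge m$. The function $s\mapsto|s|^q-\frac12q(q-1)m^{q-2}s^2$ is convex on $[-m,m]$. Hence

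$$|a|^q+|b|^q-2\left|\tfrac{a+b}2\right|^q\ge\tfrac14q(q-1)m^{q-2}|a-b|^2\ge\tfrac1{16}q(q-1)|Ma-Mb|^2.$$

By monotonicity, $|Ma-M\frac{a+b}2|\le|Ma-Mb|$. Integration gives (10) with $p=2$ and $\Phi(a)=16\|a\|_q^q/(q(q-1))$.

(b) Put $\gamma=2/q\in(1,2)$. On the real line the inverse of $M$ is $z\mapsto\operatorname{sgn}(z)|z|^\gamma$. Its derivative $\gamma|z|^{\gamma-1}$ is Hölder continuous with exponent $\gamma-1$ and constant $\gamma$. So we have pointwise

$$\big|a-e-\gamma|Me|^{\gamma-1}(Ma-Me)\big|\le|Ma-Me|^\gamma.$$

Let $T_e$ be multiplication by $\gamma|Me|^{\gamma-1}$. Hölder's inequality gives

$$\|T_ez\|_q\le\gamma\|Me\|_2^{\gamma-1}\|z\|_2\le2\|z\|_2.$$

The $L_q$-norm of $|Ma-Me|^\gamma$ equals $\|Ma-Me\|_2^\gamma$. Thus (b) holds with $\theta=\gamma-1$. □

We return to svp (1). Let us say that $(X,L_p)$ *carries a totally isolated problem* if svp (1) is totally isolated for some well-based cone $C\subset L_p$ and some Lipschitz svf $F:X\rightsquigarrow L_p$ with closed values.

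**Corollary 5.1** *For a separable Banach space $X$ the following are equivalent:*

*(i) $X$ is superreflexive;*

*(ii) $X$ is a Lipschitz quotient of a subset of $L_p$ for some $1<p<\infty$;*

*(iii) $(X,L_p)$ carries a totally isolated problem for some $1<p<\infty$.*

**Proof** By Theorem 5.1 and Proposition 2.1, (i) implies (ii) and (iii). The converse implications follow from Theorems 2.1 and 2.2. □

**Corollary 5.2** *For $1<p<\infty$ and $1\le q<\infty$ the following are equivalent:*

*(i) $1<q\le\max(p,2)$;*

*(ii) $L_q$ is a Lipschitz quotient of a subset of $L_p$;*

*(iii) $(L_q,L_p)$ carries a totally isolated problem.*

**Proof** Since $L_p$ is $\max(p,2)$-convex, Theorems 2.1 and 2.2 show that each of (ii) and (iii) implies (i). Assume (i). We check that $L_q$ is a Lipschitz quotient of a closed subset of $L_p$, after which Proposition 2.1 applies. The case $q=p$ is trivial. For $1<q\le2$ use the embedding of $L_2$ into $L_p$, together with Theorem 5.3 when $q<2$. For $2<q<p$ use Theorem 5.1. □

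## 6 Final remarks

For quotient maps defined on the whole space, the following result is known.

**Theorem 6.1 (Bates, Johnson, Lindenstrauss, Preiss, Schechtman [1])** *A Banach space which is a Lipschitz quotient of $L_p$, $1<p<\infty$, is isomorphic to a linear quotient of $L_p$.*

Theorem 5.3 shows that this rigidity is lost on closed subsets, even for $p=2$ and even if linear quotients of subspaces are allowed in the conclusion. Convexity and smoothness behave differently here. By Theorem 2.1, the power type of uniform convexity passes to Lipschitz quotients of subsets. The power type of uniform smoothness and the Rademacher type do not, since $L_q$ with $q<2$ is neither 2-smooth nor of type 2.

For set-valued optimization, the result excludes a general reduction to the single-valued theory in Banach spaces. The Dini derivative used in [4] is

$$F'(x^0,y^0;u)=\operatorname*{Limsup}_{t\to0^+}\frac1t\big(F(x^0+tu)-y^0\big).$$

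**Example 6.1** *Let $1<q<2$, let $C\subset L_2$ be well-based, and let $F:L_q\rightsquigarrow L_2$ be the Lipschitz svf given by Theorem 5.3 and Proposition 2.1. Every pair in its graph is an i-minimizer. Yet at no pair does a bounded linear operator $T$ satisfy $Tu\in F'(x^0,y^0;u)$ for all $u$. No selection of $F$ is Gâteaux differentiable at any point, or Lipschitz on any nonempty open set.*

Indeed, by (2) each $v\in F'(x^0,y^0;u)$ satisfies $\|v\|\ge A\|u\|$. Such an operator $T$ would therefore embed $L_q$ into Hilbert space, which is impossible. The Gâteaux derivative of a selection would be such an operator, and a Lipschitz selection would have a Gâteaux derivative somewhere. The obstruction is present at every scale. For each bounded linear $T$ we have $\inf_{\|u\|=1}\|Tu\|=0$, so (2) gives

$$\sup_{\|u\|=1}d\big(y^0+tTu,\,F(x^0+tu)\big)\ge At\qquad\text{for all } t>0.$$

This example is infinite dimensional. It does not conflict with the results of [4] for $Y=\mathbb R^m$, or with differentiability theorems for convex-valued functions between Euclidean spaces such as those in [5].

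We have not settled the endpoint $p=r$ in general. In particular, we do not know whether every separable 2-convex space is a Lipschitz quotient of a subset of Hilbert space. Theorem 5.2 gives a sufficient condition only.

## References

[1] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, Geom. Funct. Anal. **9**, (1999) 1092–1127.

[2] Y. Benyamini, J. Lindenstrauss, *Geometric nonlinear functional analysis*, Vol. 1 (Amer. Math. Soc., Providence 2000).

[3] J. Bourgain, The metrical interpretation of superreflexivity in Banach spaces, Israel J. Math. **56**, (1986) 222–230.

[4] G. P. Crespi, I. Ginchev, M. Rocca, First order optimality conditions in set-valued optimization, Preprint 2004/18, Università dell'Insubria, Facoltà di Economia, Varese 2004.

[5] A. Daniilidis, M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690.

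[6] S. Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math. **313**, (1980) 72–104.

[7] J. Jahn, R. Rauh, Contingent epiderivatives and set-valued optimization, Math. Methods Oper. Res. **46**, (1997) 193–211.

[8] F. John, L. Nirenberg, On functions of bounded mean oscillation, Comm. Pure Appl. Math. **14**, (1961) 415–426.

[9] J. R. Lee, A. Naor, Y. Peres, Trees and Markov convexity, Geom. Funct. Anal. **18**, (2009) 1609–1659.

[10] D. V. Lindley, The theory of queues with a single server, Proc. Cambridge Philos. Soc. **48**, (1952) 277–289.

[11] J. Matoušek, On embedding trees into uniformly convex Banach spaces, Israel J. Math. **114**, (1999) 221–237.

[12] M. Mendel, A. Naor, Markov convexity and local rigidity of distorted metrics, J. Eur. Math. Soc. **15**, (2013) 287–337.

[13] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. **20**, (1975) 326–350.
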